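# Learning from One-Bit Threshold Queries in the Plane: The Regret Exponent Is Neither 2/3 nor 7/10

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly chooses a pair of thresholds $x\in[0,1]^2$ and observes only whether a hidden sample lies below both. If it does, the learner earns a known Lipschitz payoff $g(x)$. Castiglioni, Lunghi and Marchesi obtained regret $\widetilde O(T^{7/10})$ for this problem. They asked whether this rate is tight, or whether the one-dimensional rate $\widetilde O(T^{2/3})$ is achievable. The latter has since been attained for the linear payoff of bilateral trade. We show that for Lipschitz payoffs the answer to both questions is no. We construct one explicit payoff, a decreasing function of $x_1+x_2$, for which every algorithm has worst-case regret $\widetilde\Omega(T^{13/19})$ on i.i.d. samples. We also give an algorithm with regret $\widetilde O(T^{16/23})$ for every Lipschitz payoff, even against an adaptive adversary. Both proofs work with threshold probabilities centered at an anchor. The exact exponent, which lies between $0.684$ and $0.696$, remains undetermined.

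## 1 Introduction

Posting a price is a threshold query: it reveals whether a hidden valuation is above or below the price. With one threshold per round, the optimal regret is $\widetilde\Theta(T^{2/3})$ (Kleinberg and Leighton, 2003). Many transactions need the consent of two parties, and the intermediary sees only whether the transaction took place. Its expected reward then has the form
$$
g(x)\,\mathbb P(X\le x),\qquad x\in[0,1]^2,
$$
where the payoff $g$ is known and the distribution of $X$ is not.

If all queries were equally costly, the second threshold would be almost free. Up to logarithmic factors, a bivariate distribution function can be estimated on a grid from as few bits as a univariate one (Castiglioni et al., 2026a). Regret, however, charges each query for its suboptimality, and the informative queries may be far from optimal. Castiglioni et al. (2026b) reduced the regret from $\widetilde O(T^{3/4})$ to $\widetilde O(T^{7/10})$ and asked:

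> "Is $\widetilde{\mathcal O}(T^{7/10})$ tight for $d=2$, or is $\widetilde{\mathcal O}(T^{2/3})$ achievable?"

For the linear payoff $g(x)=1-x_1-x_2$, the rate is now known to be $\widetilde\Theta(T^{2/3})$ (Brüstle et al., 2026; Castiglioni et al., 2026c). One might expect the same for all Lipschitz payoffs. We show that the exponent for this class lies strictly between the two proposed values.

Our setting shares its one-bit feedback with the approach of Plaud et al. (2026) to evaluating classifiers from threshold queries. They write the quantity of interest as a difference of threshold terms, measure these terms on different samples, and center their recalibration objective at an anchor. A similar centering appears on both sides of our problem. The learner uses it to relate many near-optimal points to a few anchors. The environment uses it to build a redistribution of mass that cancels at every optimal query.

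The paper makes three contributions:

- We prove a lower bound of $\widetilde\Omega(T^{13/19})$ for a single payoff and i.i.d. samples, improving on $\Omega(T^{2/3})$ (Section 4.1).
- We show that the distribution function on an arbitrary near-optimal set is controlled by its values on a small set of inexpensive queries (Section 4.2).
- We derive an upper bound of $\widetilde O(T^{16/23})$, which improves on $\widetilde O(T^{7/10})$ and does not require independent samples (Section 4.3).

## 2 Background and Related Work

### 2.1 Estimation from Threshold Queries

Plaud et al. (2026) estimate calibration error and proper scores with one threshold query per example. Their centered objective subtracts, inside an integral over thresholds, the response that a fixed anchor would have produced. The integrand therefore vanishes identically at the anchor. They consider scalar scores and do not study regret.

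Okoroafor et al. (2023) estimate the distribution function of an adversarial scalar sequence by bracketing it between queried values. Our Lemma 1 applies this monotone bracketing to the mass of a strip. Castiglioni et al. (2026a) estimate multivariate distribution functions on a grid to accuracy $\varepsilon$ from $\widetilde O(\varepsilon^{-3})$ bits in any fixed dimension.

### 2.2 Regret with Two Thresholds

The closest work is Castiglioni et al. (2026b). Their algorithm estimates differences of the distribution function along axis-parallel paths, which it decomposes dyadically. The first step in the proof of our Proposition 1 is a version of this idea. Our improvement comes from a second step, which compares points without querying the path between them. That step counts pairs of columns, as in Kővári et al. (1954), and is related to the study of cycles in zero-one matrices by Pach and Tardos (2006).

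The results of Brüstle et al. (2026) and Castiglioni et al. (2026c) concern the profit objective of bilateral trade, and the former also covers adversarial valuations. Theorem 1 shows that their rate does not extend to all increasing Lipschitz functions of the profit.

Lower bounds that hide a better action among many candidates are classical (Auer et al., 2002; Kleinberg and Leighton, 2003). Lower bounds based on costly exploration are known for gains from trade (Chen et al., 2025), where the learner does not observe its reward. In our problem the reward is observed.

### 2.3 Exploration by Optimization

To turn a statement about pairs of distributions into an algorithm, we use exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021). Lemma 3 bounds a decision-estimation coefficient in the sense of Foster et al. (2021). Lemma 4 is a special case, up to constants, of the reduction of Foster et al. (2022). We include a short proof for completeness.

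## 3 Problem Setup and the Two-Threshold Access Model

A *payoff* is a function $g:[0,1]^2\to[-1,1]$ with $|g(x)-g(x')|\le\|x-x'\|_1$. The learner knows $g$ and the horizon $T$. In round $t$, the environment selects $X_t\in[0,1]^2$ and the learner simultaneously selects $x_t\in[0,1]^2$, possibly at random. The learner observes only $Q_{x_t}(X_t)$, where
$$
Q_x(z):=\mathbf 1\{z_1\le x_1,\ z_2\le x_2\}.
$$
Its reward is $r(x_t,X_t)$, with $r(x,z):=g(x)Q_x(z)$. As in Castiglioni et al. (2026b), the regret is
$$
R_T:=\sup_{x\in[0,1]^2}\mathbb E\sum_{t=1}^T\big(r(x,X_t)-r(x_t,X_t)\big).
$$
In the *i.i.d. setting*, the samples are independent draws from an unknown distribution. In the *adversarial setting*, $X_t$ may depend on all earlier rounds. For a distribution $\nu$, we write $F_\nu$ for its distribution function and $f_\nu:=gF_\nu$ for its mean reward.

**Realizing Threshold Queries in Bilateral Trade.** A broker offers a price $p$ to a seller with value $S$ and a price $q$ to a buyer with value $B$. With $x=(p,1-q)$ and $X=(S,1-B)$, the bit $Q_x(X)$ indicates whether both accept. The broker's margin is $q-p=1-x_1-x_2$.

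## 4 Theoretical Results

### 4.1 A Lower Bound from Centered Perturbations

Raising a distribution function by $\varepsilon$ in one place requires moving mass of order $\varepsilon$. If each candidate location uses its own mass, there are only about $1/\varepsilon$ candidates, which gives the familiar $T^{2/3}$ bound. To obtain more candidates, we let them share mass. The environment first gathers mass near the selected candidate, in a way that optimal queries cannot detect.

**The Payoff.** For $k\ge4$, let $V_k:=[\frac14+\frac1{k+1},\frac14+\frac1k]$. Define
$$
Z:=\bigcup_{k\ge4}\big(8^{-k}\mathbb Z\cap V_k\big),\qquad d(v):=\operatorname{dist}(v,Z),
$$
and
$$
g^\star(x):=\Gamma(x_1+x_2),\qquad \Gamma(v):=\min\left\{\frac{1-d(v)/4}{(2+v)^2},\ 1-v\right\}. \tag{1}
$$
Under the distribution function $F_0(x)=(2+x_1+x_2)^2/16$, all points on the lines $x_1+x_2\in Z$ are optimal. We call these lines *ridges*.

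> **Theorem 1 (Lower Bound).** The function $g^\star$ is a payoff. There is a constant $c>0$ such that, for every sufficiently large $T$ and every algorithm, some distribution of i.i.d. samples gives
> $$
> R_T\ \ge\ c\,\frac{T^{13/19}}{(\log T)^{12/19}}
> $$
> under the payoff $g^\star$.

The proof is in Appendix B.1. In the language of bilateral trade, $g^\star=U(q-p)$ for a strictly increasing, $1$-Lipschitz function $U$ with $U(0)=0$. Thus a nonlinear utility for the margin can make the broker's problem polynomially harder.

**The Centered Perturbation.** Consider a band in which the ridges are $\ell$ apart, and take coordinates $(\xi,\zeta)$ with origin on a ridge. Let $A$ be an $\ell$-periodic sawtooth that rises over a short distance $\tau$ and falls slowly. Along each row, we center $A$ at the anchor $\xi=-\zeta$, where the row meets the ridge:
$$
H(\xi,\zeta):=\big[A(\xi)-A(-\zeta)\big]\,\chi(\xi)\,\varphi(\zeta). \tag{2}
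$$
Here $\chi$ and $\varphi$ are cutoffs at a larger scale $\rho$. By periodicity, $H$ vanishes on every ridge in the band.

We choose $\varphi$ to rise quickly and fall slowly as well. The mixed derivative of $H$ is then very large where both rises occur, and only mildly negative elsewhere. Adding $\varepsilon H$ to $F_0$ therefore concentrates mass of order $\varepsilon$ in a sliver of size about $\tau\times\ell$. This mass pays for a bump of height of order $\varepsilon$ inside the sliver.

**Remark.** The following calculation explains the exponent. Nonnegativity of the density requires $\varepsilon\lesssim\ell^2$ and $\varepsilon\lesssim\tau\rho$. Searching all $1/(\tau\ell)$ slivers along the ridges costs regret $1/(\tau\ell\varepsilon)$. Leaving the ridges to detect $H$ costs regret $\ell/(\rho^2\varepsilon^2)$. With $\ell=\varepsilon^{1/2}$, $\tau=\varepsilon^{2/3}$ and $\rho=\varepsilon^{1/3}$, both costs equal $\varepsilon^{-13/6}$. Equating this with $\varepsilon T$ gives $T^{13/19}$.

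### 4.2 Certifying Near-Optimal Points from Anchors

We now turn to the upper bound. Fix a payoff $g$ and an integer $n\ge1$, and set
$$
K:=n^7,\qquad \Lambda:=\lceil\log_2(K+1)\rceil,\qquad \mathcal G:=\{0,\tfrac1K,\dots,1\}^2.
$$
Let $\mu$ be a reference distribution on $\mathcal G$, and define the *gap* of $w\in\mathcal G$ as
$$
G(w):=\max_{\mathcal G}f_\mu-f_\mu(w)\in[0,2].
$$
For any other distribution $\nu$ on $\mathcal G$, write $h_\nu:=F_\nu-F_\mu$. We seek a set of queries, depending on $\mu$ but not on $\nu$, that detects every large value of $h_\nu$ at a point of small gap.

**Differences Across a Strip.** The difference of two threshold probabilities in the same row is the mass of a strip, so it is monotone in the row. It can therefore be measured in other rows.

> **Lemma 1 (Anchor Rows).** Let $a<a'$ be columns of $\mathcal G$, let $Y$ be a nonempty set of rows, and let $m:=\mu\{z:a<z_1\le a'\}$. There is a set $Y'\subseteq Y$ with $|Y'|\le2(1+Km)$ such that, for every $\nu$ and every $y\in Y$,
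> $$
> |h_\nu(a',y)-h_\nu(a,y)|\le\max_{y'\in Y'}|h_\nu(a',y')-h_\nu(a,y')|+\frac1K.
> $$
> The same holds with rows and columns exchanged.

*Proof.* The function $D_\nu(y):=F_\nu(a',y)-F_\nu(a,y)$ is nondecreasing, and $0\le D_\mu\le m$. Partition $Y$ by the value of $\lfloor KD_\mu(y)\rfloor$. There are at most $1+Km$ classes. Let $Y'$ contain the smallest and largest row of each. If $y^-\le y\le y^+$ are these rows for the class of $y$, then
$$
(D_\nu-D_\mu)(y^-)-\tfrac1K\ \le\ (D_\nu-D_\mu)(y)\ \le\ (D_\nu-D_\mu)(y^+)+\tfrac1K.\qquad\blacksquare
$$

Applying this lemma at two scales gives our main structural result.

> **Proposition 1 (Inexpensive Witnesses).** For every $\mu$ and every $\Delta\ge1/K$, there is a set $W\subseteq\mathcal G$ with the following properties.
>
> 1. **Accuracy:** for every $\nu$ and every $s\in\mathcal G$ with $G(s)\le\Delta$,
> $$|h_\nu(s)|\le20\Lambda\Big(\max_{w\in W}|h_\nu(w)|+\frac1K\Big).$$
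> 2. **Cost:**
> $$\sum_{w\in W}\Big(1+\frac{G(w)}{\Delta}\Big)\le130\Lambda n^9.$$

The proof is in Appendix B.2. It divides the grid into about $M\times M$ cells and centers each point at the corner of its cell. This uses $\widetilde O(K)$ slightly suboptimal queries, at cost $\widetilde O(K^2/M)$. It then bundles the columns of cells $b$ at a time and centers each corner at a leading cell in its row and bundle. There are $O(M^2/b)$ leading cells, and the pairs of columns need $O(Kb^2)$ further witnesses. The choice $M=n^5$, $b=n$ balances the three terms.

### 4.3 An Upper Bound Against Adaptive Adversaries

Proposition 1 holds for every reference distribution and every alternative. The learner therefore never needs to identify the distribution of the samples. It maintains weights on $\mathcal G$ and, in each round, solves a convex program that selects a query distribution and a weight update.

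> **Theorem 2 (Upper Bound).** There is a universal constant $C$ such that, for every payoff $g$ and every $T\ge2$, some algorithm satisfies
> $$
> R_T\le C\,T^{16/23}\log^4T
> $$
> in the adversarial setting, and hence also in the i.i.d. setting.

The algorithm and proof are in Appendix B.3. Since
$$
\frac23<\frac{13}{19}<\frac{16}{23}<\frac7{10},
$$
Theorems 1 and 2 answer both parts of the question of Castiglioni et al. (2026b) in the negative.

## 5 Discussion and Conclusion

For estimation on a grid, and for regret with the profit objective, a second threshold costs only logarithmic factors. For regret with general Lipschitz payoffs it costs a polynomial factor, although a smaller one than the previous upper bound allowed.

The lower bound identifies the reason. In one dimension, the distribution function at the near-optimal points determines the mass between consecutive ones. In two dimensions, mass can be concentrated next to any one of many optimal points without changing the distribution function at any of them. The learner must then either examine the candidates one at a time or pay to leave the optimal set.

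## Appendix A: Limitations

First, our bounds do not match. They exclude both proposed rates and narrow the interval for the exponent from $[2/3,7/10]$ to $[13/19,16/23]$. We do not know whether either endpoint is correct, or whether the i.i.d. and adversarial exponents agree.

Second, the payoff $g^\star$ has kinks at arbitrarily fine scales, and the hard distributions do not have uniformly bounded densities. Theorem 1 makes no claim about smooth payoffs or about distributions with a fixed density bound.

Finally, our algorithm solves a convex program with polynomially many variables and constraints in every round. It establishes a regret rate, and we have not evaluated it experimentally.

## Appendix B: Proofs

### B.1 The Lower Bound

For a point $x$, we abbreviate $d(x_1+x_2)$ to $d(x)$.

#### B.1.1 The Payoff and the Base Distribution

Let $\Gamma_0(v):=(1-d(v)/4)/(2+v)^2$. Since $Z\subseteq[\frac14,\frac12]$, we have $\Gamma_0>0$ on $[0,2]$ and $d\le\frac34$ on $[0,1]$. Almost everywhere on $[0,1]$,
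$$
\Gamma_0'(v)=-\frac1{(2+v)^2}\left[\frac{d'(v)}4+\frac{2(1-d(v)/4)}{2+v}\right],
$$
and the bracket lies in $[\frac14,\frac54]$. On $[1,2]$, we have $\Gamma(v)=1-v$. Hence $\Gamma$ is strictly decreasing and $1$-Lipschitz, takes values in $[-1,\frac14]$, and satisfies $\Gamma(1)=0$. In particular, $g^\star$ is a payoff. On $[0,\frac12]$, we have $\Gamma=\Gamma_0\in[\frac18,\frac14]$.

Let $\mathcal D_0$ have an atom of mass $\frac14$ at the origin, density $(2+u)/8$ along each of the segments $\{(u,0)\}$ and $\{(0,u)\}$ for $0<u\le1$, and density $\frac18$ on the open square. Its distribution function is $F_0(x)=(2+x_1+x_2)^2/16$. Its mean reward satisfies
$$
f_0(x)\le\frac1{16}-\frac{d(x)}{64},\qquad\text{with equality if }x_1+x_2\le\tfrac12. \tag{3}
$$
The optimal mean reward is therefore $\frac1{16}$.

#### B.1.2 The Alternatives

Fix a large integer $k$ and set
$$
N:=2^k,\quad \beta:=\frac1{k(k+1)},\quad \rho:=N^{-2},\quad \ell:=N^{-3},\quad \tau:=N^{-4},\quad \varepsilon:=\frac{N^{-6}}{24}.
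$$
The interval $V_k$ has length $\beta$. Let $\Sigma$ be the set of multiples of $\ell$ in its middle third. For all sufficiently large $k$,
$$
|\Sigma|\ge\frac{\beta}{4\ell},\qquad 4\rho\le\frac\beta3,\qquad \frac{192}{\beta N^7}\le\frac14. \tag{4}
$$
If $v$ is within $3\rho$ of $\Sigma$, it lies in $V_k$ at distance at least $\ell$ from both endpoints. For such $v$,
$$
d(v)=\operatorname{dist}(v,\ell\mathbb Z). \tag{5}
$$

We use three continuous, piecewise linear functions with values in $[0,1]$:

- $A$ is $\ell$-periodic. It rises linearly from $0$ to $1$ on $[0,\tau]$ and falls linearly to $0$ on $[\tau,\ell]$.
- $\chi(\xi):=(1-|\xi|/\rho)_+$.
- $\varphi$ rises linearly from $0$ to $1$ on $[-\ell,\ell]$, falls linearly to $0$ on $[\ell,\ell+\rho]$, and vanishes elsewhere.

Define $H$ by (2), and define the bump
$$
P(\xi,\zeta):=\Big(1-\Big|\frac{2\xi}{\tau}-1\Big|\Big)_+\Big(1-\frac{|\zeta|}{\ell}\Big)_+.
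$$
It vanishes outside the sliver $S:=(0,\tau)\times(-\ell,\ell)$.

Draw $\theta=(a,\sigma)$ uniformly from $[\frac1{16},\frac18]\times\Sigma$. The local coordinates of a point $x$ are
$$
\xi:=x_1-a,\qquad \zeta:=x_2-(\sigma-a),\qquad\text{so that}\quad \xi+\zeta=x_1+x_2-\sigma.
$$
Write $H_\theta$, $P_\theta$ and $S_\theta$ for the corresponding translates, and set
$$
h_\theta:=\varepsilon\big(H_\theta+\tfrac18P_\theta\big),\qquad F_\theta:=F_0+h_\theta.
$$
On the support of $h_\theta$, we have $|\xi|\le\rho$ and $|\xi+\zeta|\le3\rho$. By (4), this support lies in the open unit square and in the band $x_1+x_2\in V_k$, and (5) applies there.

**Lemma 2 (Properties of the alternatives).**

1. For every $\theta$, the function $F_\theta$ is the distribution function of a probability measure $\mathcal D_\theta$ on $[0,1]^2$.
2. Under $\mathcal D_\theta$, every query outside $S_\theta$ is suboptimal by at least $\varepsilon/128$.
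3. For every fixed $x$,
$$
\mathbb P_\theta(x\in S_\theta)\le\frac{192}{\beta N^7},\qquad \mathbb E_\theta\big[H_\theta(x)^2\big]\le\frac{1792\,d(x)}{\beta N}.
$$

*Proof.* **Validity.** The function $h_\theta$ is a sum of three products of compactly supported Lipschitz functions of one variable. Hence $h_\theta(x)$ is the integral of $\partial_1\partial_2h_\theta$ over $[0,x_1]\times[0,x_2]$, and the integral over the whole square is zero. Since $\mathcal D_0$ has density $\frac18$ on the open square, it suffices to show that $\partial_1\partial_2h_\theta\ge-\frac18$ almost everywhere.

Differentiating (2) gives
$$
\partial_\xi\partial_\zeta H=A'(\xi)\chi(\xi)\varphi'(\zeta)+\big[A(\xi)-A(-\zeta)\big]\chi'(\xi)\varphi'(\zeta)+\chi'(\xi)A'(-\zeta)\varphi(\zeta).
$$
The second term has absolute value at most $1/(2\rho\ell)\le N^6$. The third has absolute value at most $1/(\rho\tau)=N^6$. The first is negative only when $A'(\xi)$ and $\varphi'(\zeta)$ have opposite signs, so it is at least
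$$
-\max\left\{\frac1{\tau\rho},\ \frac1{2\ell(\ell-\tau)}\right\}\ge-N^6.
$$
On $S$, we have $A'=1/\tau$, $\varphi'=1/(2\ell)$ and $\chi\ge\frac12$, so the first term is at least $N^7/4$. Moreover, $\frac18|\partial_\xi\partial_\zeta P|$ equals $N^7/4$ almost everywhere on $S$ and vanishes outside $S$. Altogether,
$$
\partial_1\partial_2h_\theta\ge-3N^6\varepsilon=-\tfrac18.
$$

**Rewards.** Suppose that $x_1+x_2$ is within $3\rho$ of $\Sigma$; otherwise $h_\theta(x)=H_\theta(x)=0$ for all $\theta$. By (5), we can choose $\delta\equiv x_1+x_2\pmod\ell$ with $|\delta|=d(x)$. Since $\sigma\in\ell\mathbb Z$, periodicity gives
$$
A(\xi)-A(-\zeta)=A(\xi)-A(\xi-\delta). \tag{6}
$$
The function $A$ is $(1/\tau)$-Lipschitz, so $|H_\theta(x)|\le d(x)/\tau$. This bound thus holds for every $x$. Since $g^\star\in[\frac18,\frac14]$ on the support of $h_\theta$, Equation (3) shows that the mean reward at any $x\notin S_\theta$ is at most
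$$
\frac1{16}-\frac{d(x)}{64}+\frac{\varepsilon\,d(x)}{4\tau}\le\frac1{16}.
$$
At the point with local coordinates $(\tau/2,-\tau/2)$, we have $d=0$, $H=0$ and $P\ge\frac12$. Its mean reward is at least $\frac1{16}+\frac\varepsilon{128}$.

**Visibility.** Fix $x$. Conditionally on $\sigma$, the coordinate $\xi$ has density at most $16$. The event $x\in S_\theta$ requires $\xi\in(0,\tau)$ and $x_1+x_2-\sigma\in(-\ell,2\ell)$. At most three values of $\sigma$ satisfy the latter condition, so
$$
\mathbb P_\theta(x\in S_\theta)\le3\cdot\frac{4\ell}{\beta}\cdot16\tau=\frac{192}{\beta N^7}.
$$
Next, $H_\theta(x)\neq0$ requires $|\xi|\le\rho$ and $|x_1+x_2-\sigma|\le3\rho$. At most $7N$ values of $\sigma$ satisfy the latter condition. The interval $[-\rho,\rho]$ consists of $2N$ periods of $A$, and $A$ has total variation $2$ per period. Therefore
$$
\int_{-\rho}^{\rho}\big(A(\xi)-A(\xi-\delta)\big)^2\,\mathrm d\xi\le\int_{-\rho}^{\rho}\big|A(\xi)-A(\xi-\delta)\big|\,\mathrm d\xi\le4N|\delta|.
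$$
Combining this with (6) yields
$$
\mathbb E_\theta\big[H_\theta(x)^2\big]\le7N\cdot\frac{4\ell}\beta\cdot16\cdot4N\,d(x)=\frac{1792\,d(x)}{\beta N}.\qquad\blacksquare
$$

#### B.1.3 Proof of Theorem 1

Fix an algorithm. Let $\mathbf P_0$ and $\mathbf P_\theta$ be the laws of its queries and observations under $\mathcal D_0$ and $\mathcal D_\theta$. Write $\mathbf E_0,\mathbf E_\theta$ for the corresponding expectations and $R^0,R^\theta$ for the regrets. As above, $\mathbb E_\theta$ averages over $\theta$. By (3),
$$
\mathbf E_0\sum_{t=1}^Td(x_t)\le64R^0. \tag{7}
$$

**Information.** Where $h_\theta\ne0$, we have $F_0\in[\frac14,\frac{25}{64}]$ and $|h_\theta|\le2\varepsilon$, so $F_\theta\in[\frac15,\frac12]$. The divergence from a Bernoulli law of mean $u$ to one of mean $u'$ is at most $(u-u')^2/(u'(1-u'))$. The chain rule therefore gives
$$
\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_\theta)\le7\,\mathbf E_0\sum_{t=1}^Th_\theta(x_t)^2\le14\varepsilon^2\,\mathbf E_0\sum_{t=1}^T\Big(H_\theta(x_t)^2+\mathbf 1\{x_t\in S_\theta\}\Big).
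$$
The law $\mathbf P_0$ does not depend on $\theta$. Averaging over $\theta$ and using Lemma 2(3) and (7), we obtain a universal constant $C_1$ such that
$$
\mathbb E_\theta\,\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_\theta)\le\frac{C_1}{\beta}\left(\frac{R^0}{N^{13}}+\frac T{N^{19}}\right). \tag{8}
$$

**Choice of scale.** Let $k\ge4$ be the smallest integer for which $\beta N^{19}\ge16C_1T$. For large $T$, the conditions (4) hold and $k=O(\log T)$. Minimality gives $\beta N^{19}\le2^{19}\cdot16C_1T$, and hence
$$
N^6=O\big(T^{6/19}(\log T)^{12/19}\big). \tag{9}
$$

**Regret.** If $R^0\ge T/N^6$, the theorem follows from (9). Otherwise, the right-hand side of (8) is at most $\frac18$. By Pinsker's and Jensen's inequalities, $\mathbb E_\theta\,\mathrm{TV}(\mathbf P_0,\mathbf P_\theta)\le\frac14$.

Let $T_\theta\in[0,T]$ be the number of queries in $S_\theta$. By Lemma 2(3) and (4),
$$
\mathbb E_\theta\,\mathbf E_\theta[T_\theta]\le\mathbb E_\theta\,\mathbf E_0[T_\theta]+\frac T4\le\frac T2.
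$$
Lemma 2(2) now gives
$$
\mathbb E_\theta\,R^\theta\ge\frac\varepsilon{128}\cdot\frac T2=\frac{T}{6144\,N^6}.
$$
Some $\theta$ has at least this regret, and (9) completes the proof. $\blacksquare$

### B.2 Proof of Proposition 1

Fix $\mu$ and $\Delta\ge1/K$, and let $M:=n^5$. We construct $W=W_1\cup W_2$ without reference to $\nu$. For the accuracy analysis, fix an arbitrary $\nu$ and write
$$
h:=h_\nu,\qquad \eta:=\max_{w\in W}|h(w)|+\frac1K.
$$
Applications of Lemma 1 with an empty set $Y$ are omitted.

**Cells.** Group the columns $a$ according to the pair $(\lfloor Ma\rfloor,\lfloor MF_\mu(a,1)\rfloor)$. Both entries are nondecreasing in $a$, so there are at most $2M+1\le3M$ groups, each consisting of consecutive columns. If $a<a'$ are in the same group, then $a'-a<1/M$ and $\mu\{a<z_1\le a'\}<1/M$. Group the rows in the same way.

A *cell* is a product $I\times J$ of a column group and a row group. Its *corner* is $(\min I,\min J)$. Within a cell, each of $g$ and $F_\mu$ varies by at most $2/M$, so $G$ varies by at most $4/M$. Call a cell *active* if it contains a point of gap at most $\Delta$.

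**Step 1: Centering at corners.** Let $a_0<\dots<a_m$ be the columns of a group $I$. For $1\le j\le m$, *link* $a_j$ to $a_{j-2^i}$, where $2^i$ is the largest power of two dividing $j$. Since $j<2^\Lambda$, every column reaches $a_0$ through at most $\Lambda$ links. Over all groups, there are at most $K$ links. For each $i\in\{0,\dots,\Lambda-1\}$, the strips $\{a_{j-2^i}<z_1\le a_j\}$ of the links with that value of $i$ are disjoint. The $\mu$-masses of all the strips therefore sum to at most $\Lambda$.

For each link $(a,a')$ in $I$, apply Lemma 1 with $Y$ equal to the union of the row groups $J$ for which $I\times J$ is active. Add $(a,y')$ and $(a',y')$ to $W_1$ for all $y'\in Y'$. In total, this adds at most $4(K+K\Lambda)\le8K\Lambda$ points. Repeat the construction with rows and columns exchanged, so that $|W_1|\le16K\Lambda$.

Every $w\in W_1$ lies in an active cell. Hence
$$
1+\frac{G(w)}\Delta\le2+\frac4{M\Delta}\le2+\frac{4K}M\le6n^2,
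$$
and $W_1$ contributes at most $96\Lambda n^9$ to the cost.

Let $s$ lie in an active cell with corner $c$. We can move from $s$ to $c$ inside the cell, using at most $\Lambda$ column links followed by at most $\Lambda$ row links. By Lemma 1, each link changes $h$ by at most $2\eta$. Thus
$$
|h(s)-h(c)|\le4\Lambda\eta. \tag{10}
$$

**Step 2: Centering corners at leaders.** Partition the column groups into at most $3n^4$ *bundles*, each consisting of at most $n$ consecutive groups. For each bundle and each row group, call the leftmost active cell, if there is one, the *leader*. There are at most $3n^4\cdot3n^5=9n^9$ leaders.

For each pair of distinct groups $I,I'$ in a common bundle, apply Lemma 1 to the columns $\min I$ and $\min I'$, with
$$
Y:=\{\min J:\ I\times J\text{ and }I'\times J\text{ are both active}\}.
$$
*Mark* the cells $I\times J$ and $I'\times J$ whenever $\min J\in Y'$. A bundle whose columns have total $\mu$-mass $m$ produces at most $\frac{n^2}2\cdot4(1+Km)$ marked cells. These masses sum to one, so the number of marked cells is at most
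$$
2n^2(3n^4+K)\le8n^9.
$$
From every leader and every marked cell, add one point of gap at most $\Delta$ to $W_2$. Then $W_2$ contributes at most $34n^9$ to the cost. Together with Step 1, this proves the cost bound.

**Accuracy.** A leader or marked cell contains a point of $W$, so by (10) its corner $c$ satisfies $|h(c)|\le5\Lambda\eta$.

Now consider any other active cell, with corner $c$. Let $c'$ be the corner of the leader in the same bundle and row group. The common row of $c$ and $c'$ belongs to the set $Y$ for their two column groups. The anchor rows for this pair pass through corners of marked cells, so Lemma 1 gives
$$
|h(c)-h(c')|\le10\Lambda\eta+\frac1K\le11\Lambda\eta.
$$
Thus $|h(c)|\le16\Lambda\eta$ at the corner of every active cell. Every $s$ with $G(s)\le\Delta$ lies in an active cell, and (10) yields $|h(s)|\le20\Lambda\eta$. $\blacksquare$

### B.3 The Upper Bound

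Set
$$
L:=20\Lambda,\qquad B:=130\Lambda n^9,\qquad \lambda:=6L^2BK,\qquad \gamma:=\frac{24\Lambda}K.
$$

#### B.3.1 From Witnesses to a Query Distribution

**Lemma 3 (One-round inequality).** For every distribution $\mu$ on $\mathcal G$, there is a distribution $p$ on $\mathcal G$ such that, for every $\nu$ and every $s\in\mathcal G$,
$$
f_\nu(s)-\mathbb E_{w\sim p}f_\nu(w)\le\gamma+\frac\lambda3\,\mathbb E_{w\sim p}\big[h_\nu(w)^2\big].
$$

*Proof.* For $0\le j\le\Lambda+1$, let $\Delta_j:=2^j/K$, and let $W_j$ be the set given by Proposition 1 for $\Delta=\Delta_j$. For each $j$, assign mass $3L^2/(\lambda\Delta_j)$ to every point of $W_j$, adding the masses when a point belongs to several sets. Since $|W_j|\le B$ and $\sum_j1/\Delta_j\le2K$, the total is at most $6L^2BK/\lambda=1$. Assign the remaining mass to a point of gap zero. This defines $p$. The cost bound gives
$$
\mathbb E_pG\le\frac{3L^2}\lambda(\Lambda+2)B\le\frac{3\Lambda}{2K}. \tag{11}
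$$

Fix $\nu$ and $s$, and write $h=h_\nu$. Let $j$ be the smallest index with $\Delta_j\ge G(s)$, which exists because $\Delta_{\Lambda+1}>2$. Then $\Delta_j/2\le G(s)+1/K$. The accuracy bound and the inequality $Lu\le\Delta_j/2+L^2u^2/(2\Delta_j)$ give
$$
|h(s)|\le\frac LK+\frac{\Delta_j}2+\frac{L^2}{2\Delta_j}\sum_{w\in W_j}h(w)^2\le G(s)+\frac{L+1}K+\frac\lambda6\,\mathbb E_ph^2. \tag{12}
$$
Similarly,
$$
\mathbb E_p|h|\le\frac3{2\lambda}+\frac\lambda6\,\mathbb E_ph^2. \tag{13}
$$
Since $f_\nu=f_\mu+gh$ and $|g|\le1$,
$$
f_\nu(s)-\mathbb E_pf_\nu\le\mathbb E_pG-G(s)+|h(s)|+\mathbb E_p|h|.
$$
Substituting (11)–(13) proves the lemma, because $\frac{3\Lambda}{2K}+\frac{L+1}K+\frac3{2\lambda}\le\gamma$. $\blacksquare$

#### B.3.2 From the Query Distribution to an Algorithm

**Lemma 4 (Regret on the grid).** There is an algorithm with queries $w_t\in\mathcal G$ such that, for every adaptively chosen sequence $z_t\in\mathcal G$ and every $s\in\mathcal G$,
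$$
\mathbb E\sum_{t=1}^T\big(r(s,z_t)-r(w_t,z_t)\big)\le\gamma T+\lambda\log|\mathcal G|.
$$

*Proof.* Fix a distribution $q$ on $\mathcal G$. For a query distribution $p$ and a penalty function $\psi:\mathcal G\times\{0,1\}\times\mathcal G\to[0,1]$, define
$$
\begin{aligned}
\Phi_q(p,\psi;s,z):={}&r(s,z)-\sum_wp(w)\,r(w,z)\\
&+\lambda\sum_wp(w)\Big[\sum_{s'}q(s')\,e^{\psi(w,Q_w(z),s)-\psi(w,Q_w(z),s')}-1\Big].
\end{aligned}
$$
We first show that
$$
\min_{p,\psi}\ \max_{s,z}\ \Phi_q(p,\psi;s,z)\le\gamma. \tag{14}
$$

**The minimax step.** Use the variables $p$ and $u(w,b,s):=p(w)\psi(w,b,s)$. They range over the compact convex set defined by $0\le u(w,b,s)\le p(w)$ and by $p$ being a distribution. Each exponential term is the perspective of a convex function. It is also at most $e\,p(w)$, so it extends continuously by zero when $p(w)=0$. Hence $\Phi_q$ is convex and continuous in $(p,u)$. By the minimax theorem (Sion, 1958), it suffices to show that for every distribution $\pi$ of $(s,z)$, some pair $(p,\psi)$ satisfies $\mathbb E_\pi\Phi_q\le\gamma$.

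Let $\nu_s$ be the conditional law of $z$ given $s$ under $\pi$, chosen arbitrarily if $s$ has probability zero. Let $\mu:=\sum_{s'}q(s')\nu_{s'}$, and take $p$ from Lemma 3. As the penalty, use the Brier score
$$
\psi(w,b,s):=\big(b-F_{\nu_s}(w)\big)^2.
$$
Fix $s,s',w$ and let $\delta:=F_{\nu_{s'}}(w)-F_{\nu_s}(w)$. For $z\sim\nu_s$, the bit $b=Q_w(z)$ has mean $F_{\nu_s}(w)$, and
$$
\psi(w,b,s)-\psi(w,b,s')=2\delta\big(b-F_{\nu_s}(w)\big)-\delta^2.
$$
By Hoeffding's lemma, the exponential of this quantity has expectation at most $e^{-\delta^2/2}$. This is at most $1-\delta^2/3$, since $|\delta|\le1$. By Jensen's inequality, the average of $\delta^2$ over $s'\sim q$ is at least $h_{\nu_s}(w)^2$. Therefore
$$
\mathbb E_{z\sim\nu_s}\Phi_q(p,\psi;s,z)\le f_{\nu_s}(s)-\mathbb E_pf_{\nu_s}-\frac\lambda3\,\mathbb E_ph_{\nu_s}^2\le\gamma,
$$
where the last step is Lemma 3. Averaging over $s$ proves (14).

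**The algorithm.** Let $q_1$ be uniform on $\mathcal G$. In round $t$, take a minimizer $(p_t,\psi_t)$ of (14) for $q=q_t$. Query $w_t\sim p_t$, observe $b_t=Q_{w_t}(z_t)$, and set
$$
q_{t+1}(s)\propto q_t(s)\,e^{-\psi_t(w_t,b_t,s)}.
$$
For $w=w_t$ and $z=z_t$, the bracket in $\Phi_{q_t}$ equals $q_t(s)/q_{t+1}(s)-1$, which is at least $\log\big(q_t(s)/q_{t+1}(s)\big)$. Conditionally on the past and on $z_t$, the query $w_t$ has law $p_t$. Hence (14) gives
$$
\mathbb E\big[r(s,z_t)-r(w_t,z_t)\big]\le\gamma+\lambda\,\mathbb E\log\frac{q_{t+1}(s)}{q_t(s)}.
$$
Summing over $t$ and using $q_{T+1}(s)\le1$ completes the proof. $\blacksquare$

#### B.3.3 Proof of Theorem 2

Take $n:=\lceil T^{1/23}\rceil$ and run the algorithm of Lemma 4. Let $z_t$ be the coordinatewise upward rounding of $X_t$ to $\mathcal G$. Then $Q_w(X_t)=Q_w(z_t)$ for all $w\in\mathcal G$, so Lemma 4 applies.

Fix a comparator $x\in[0,1]^2$. Let $s\in\mathcal G$ be its upward rounding if $g(x)\ge0$, and its downward rounding otherwise. In both cases,
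$$
r(x,X_t)\le g(x)\,Q_s(X_t)\le r(s,X_t)+\frac2K.
$$
Consequently,
$$
R_T\le\frac{(2+24\Lambda)\,T}{K}+2\lambda\log(K+1).
$$
We have $T/K\le n^{16}$, $\lambda=O(\Lambda^3n^{16})$ and $\Lambda=O(\log T)$. Hence $R_T=O\big(T^{16/23}\log^4T\big)$. $\blacksquare$
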